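# An Inertial Ball-relaxed Projection Method with Optimal Strong Convergence Rate for a Convex Inequality with Point-dependent Curvature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ball-relaxed projection methods replace a level set by a closed ball computed from one gradient and a modulus of strong convexity. We allow the modulus to depend on the base point, as it does when several constraints are merged into one function. At each infeasible point, we assume that the lower quadratic bound holds on the current sublevel set, and that a gradient step $\kappa$ times shorter than the step to the centre of the ball gives the usual decrease. For a consistent, continuously differentiable convex inequality in a Hilbert space, with $\kappa$ and the moduli available, an inertial method then reduces the residual at Nesterov's rate. Convergence in norm obeys a different law. A restarted version reduces a bound on the distance to the solution set by a factor $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ queries. In infinite dimensions and for large $\kappa$, this is optimal among all deterministic and randomized methods, up to an absolute constant. If one assumes only that the Hessian has condition number at most $\kappa$ at every point, halving the distance to the minimizer can require $\Omega(\kappa^{3/4})$ queries.

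**Keywords:** Convex feasibility; Ball relaxation; Inertial technique; Strong convergence; Oracle complexity

**MSC:** 90C25; 90C60; 65K05; 47J25

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point of a closed convex set whose image under a bounded linear operator lies in a second closed convex set. Byrne [2] solved it by the CQ-algorithm, which projects onto both sets. For level sets of convex functions, Yang [16] replaced the sets by half-spaces, and López et al. [10] removed the operator norm from the step-size.

Yu et al. [17] observed that strong convexity gives a smaller super-set. If $c$ is differentiable and $\varrho$-strongly convex on a real Hilbert space $H$, then for every base point $y$ the set $\{c\le0\}$ lies in the ball

$$\Big\{x\in H:\ c(y)+\langle\nabla c(y),x-y\rangle+\frac{\varrho}{2}\|x-y\|^2\le0\Big\}.\tag{1.1}$$

Following the introduction of multiple output sets by Reich et al. [13], Taddele, Sriwongsa and Kaewkhao [14] studied the system

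$$c_i(x)\le0\quad(1\le i\le s),\qquad q_j(T_jx)\le0\quad(1\le j\le r),\tag{1.2}$$

where $c_i$ and $q_j$ are strongly convex with moduli $\varrho_i$ and $\varrho_j'$. They combined balls, inertia, self-adaptive steps and an anchor, and proved strong convergence without a rate.

There is a good reason to expect balls and inertia to accelerate. If $c$ is $\varrho$-strongly convex and $\nabla c$ is $\kappa\varrho$-Lipschitz, Nesterov's method decreases both the objective gap and the distance to the minimizer at the rate $\exp(-\Theta(k/\sqrt\kappa))$, and this rate is optimal [11, 12]. Bubeck, Lee and Singh [1] derived it directly from balls of the form (1.1).

These results use a single modulus at all points. Suppose instead that differentiable constraints (1.2) are merged into $c=\Phi(c_1,\dots,c_s,q_1\circ T_1,\dots,q_r\circ T_r)$, where $\Phi$ is differentiable, convex and nondecreasing in each variable. If $\|T_jx\|\ge\nu_j\|x\|$ for all $x$, the gradient inequality for $\Phi$ shows that the quadratic in (1.1) lies below $c$ with the modulus

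$$\varrho(y)=\sum_{i=1}^s\varrho_i\,\partial_i\Phi+\sum_{j=1}^r\varrho_j'\nu_j^2\,\partial_{s+j}\Phi .\tag{1.3}$$

Here the partial derivatives are evaluated at the constraint values at $y$. For powers or exponentials, this modulus changes by many orders of magnitude, and the upper curvature changes with it. Their ratio may nevertheless stay bounded. The infinitesimal form of this property is

$$\lambda(x)I\preceq\nabla^2c(x)\preceq\kappa\lambda(x)I\quad\text{for every }x\text{ and some }\lambda(x)>0 .\tag{1.4}$$

Such functions were studied in quasiconformal analysis by Kovalev and Maldonado [7].

Variable curvature has received much attention in optimization. Vankov et al. [15] and Lobanov [9] bound the upper curvature in terms of the gradient norm and the objective gap, respectively, and [9] contains a lower complexity bound. Kuruzov et al. [8] adapt to upper and lower curvature and obtain local acceleration in terms of constants valid near the minimizer. We know of no earlier sharp complexity bound that depends only on a pointwise ratio of curvatures.

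This leads to the following question: *do ball relaxation and inertia give square-root acceleration when only that ratio is bounded?* We prove the following.

1. Under Assumption 3.1, which is a ball relaxation and a descent inequality with pointwise ratio $\kappa$, the residual decreases at Nesterov's rate, provided $c$ is bounded on the initial ball (Theorem 3.5).
2. Under the same assumption, strong convergence to relative accuracy $\varepsilon$ costs $O(\kappa^{2/3}\log(1/\varepsilon))$ queries (Theorem 3.6).
3. In infinite dimensions and for large $\kappa$, this is optimal up to an absolute constant, even for randomized methods that receive all derivatives of $c$ (Theorem 4.1).
4. In the same setting, under (1.4) alone, halving the distance to the minimizer can require $\Omega(\kappa^{3/4})$ queries (Theorem 5.1).

All four statements concern methods that see the constraints through one function $c$. Unlike [14], we do not prescribe which solution is the limit. We do not know whether the exponent $3/4$ is sharp.

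Section 2 collects three lemmas. Section 3 presents and analyses the method. Section 4 proves its optimality, and Section 5 applies the same construction to (1.4).

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $P_S$ is the metric projection onto $S$, and $t_+=\max\{t,0\}$. The letter $C$ denotes positive absolute constants that may change from line to line.

**Lemma 2.1.** *Let $B$ be the closed ball with centre $o$ and radius $\rho$, and let $D=\|v-o\|>\rho$. Then $\|P_Bv-z\|^2\le(\rho/D)\|v-z\|^2$ for all $z\in B$.*

*Proof.* With $t=\rho/D$ we have $P_Bv=tv+(1-t)o$. Hence
$$\|P_Bv-z\|^2=t\|v-z\|^2+(1-t)\big(\|o-z\|^2-\rho D\big),$$
and the last bracket is nonpositive. ∎

Fix an even probability density $\varphi$ on $[-1,1]$ that is the square of a $C^\infty$ function supported there. Then $J=\int\varphi'^2/\varphi$ is finite. Let $\xi_1,\xi_2,\dots$ be independent with density $\varphi$. The next lemma is a form of randomized smoothing; compare [5].

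**Lemma 2.2.** *Let $Y:\mathbb R^d\to\mathbb R$ be convex and $\ell$-Lipschitz for the maximum norm. For $\rho>0$ put $Y^\rho(y)=\mathbb E\,Y(y+\rho\xi)$. This function is $C^\infty$ and jointly convex in $(y,\rho)$. In Euclidean norms,*
$$Y\le Y^\rho\le Y+\ell\rho,\qquad\|\nabla_yY^\rho\|\le\ell,\qquad0\le\partial_\rho Y^\rho\le\ell,$$
$$\|\nabla_y^2Y^\rho\|\le C\ell/\rho,\qquad\partial_\rho^2Y^\rho\le Cd\ell/\rho .$$

*Proof.* Smoothness and convexity follow from the definition. Almost everywhere, $\|\nabla Y\|_1\le\ell$. The first line follows from this bound, Jensen's inequality, and the fact that $\mathbb E\,Y(y+\rho\xi)$ is even and convex in $\rho$.

Put $\pi_i=\varphi'(\xi_i)/\varphi(\xi_i)$. These variables are independent, with mean $0$ and variance $J$. Differentiating the kernel gives
$$\langle\nabla_y^2Y^\rho v,v\rangle=-\frac1\rho\,\mathbb E\Big[\langle\nabla Y(y+\rho\xi),v\rangle\sum_iv_i\pi_i\Big],$$
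$$\partial_\rho^2Y^\rho=-\frac1\rho\,\mathbb E\Big[\langle\nabla Y(y+\rho\xi),\xi\rangle\Big(d+1+\sum_i\xi_i\pi_i\Big)\Big].$$
The Cauchy–Schwarz inequality gives the second line. ∎

**Definition 2.3.** A *method with $k$ queries* chooses query points $x_1,\dots,x_k$ and an output $x_{k+1}$. Each is a measurable function of a random seed and the earlier answers. In the lower bounds, the answer at $x$ consists of $c(x)$, all derivatives of $c$ at $x$, and the modulus $\varrho(x)$ if one is specified.

Consider a family of $C^\infty$ functions $c$, possibly with Borel moduli, indexed by orthonormal systems $e_1,\dots,e_N$. It is a *$\delta$-chain* if, for each $j\le N$, there is such a function $c^{(j)}$, built from $e_1,\dots,e_j$ alone, that gives the same answer as $c$ whenever
$$|\langle x,e_i\rangle|\le\delta\quad\text{for all }i\ge j .\tag{2.1}$$

The following is a Hilbert space version of the resisting-oracle argument; see [11, 3].

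**Lemma 2.4.** *Let $\dim H=\infty$, $\delta>0$ and $k<N$. For every $\delta$-chain and every method with $k$ queries, there is an orthonormal system for which, with probability at least $0.99$, $|\langle x_{k+1},e_i\rangle|\le\delta$ for all $i>k$.*

*Proof.* Take an orthonormal sequence $(b_l)$. We choose $e_j=b_{l_j}$ with $l_1<l_2<\cdots$. Suppose that $e_1,\dots,e_{j-1}$ have been chosen, where $j\le k+1$. Let $\tilde x_j$ be the $j$th point of the method when its $i$th query is answered by $c^{(i)}$ for each $i<j$. By Bessel's inequality, $\langle\tilde x_j,b_l\rangle\to0$ for every seed. We can therefore choose $l_j$ so that
$$\mathbb P\Big(\sup_{l\ge l_j}|\langle\tilde x_j,b_l\rangle|>\delta\Big)\le\frac{0.01}{k+1}.$$
Choose the remaining indices in any increasing way. Outside these $k+1$ events, induction gives $x_j=\tilde x_j$ for all $j\le k+1$. ∎

## 3. The Proposed Algorithm with Convergence Analysis

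Let $c:H\to\mathbb R$ be convex and continuously differentiable, with
$$\Omega=\{x\in H:c(x)\le0\}\ne\emptyset .$$
Write $d(x)=\operatorname{dist}(x,\Omega)$.

**Assumption 3.1.** There is $\kappa\ge1$ such that every $y\notin\Omega$ has a modulus $\varrho(y)>0$ with the following two properties.

(A) Whenever $c(x)\le c(y)$,
$$c(x)\ge c(y)+\langle\nabla c(y),x-y\rangle+\frac{\varrho(y)}2\|x-y\|^2 .$$

(B) The point $y^+=y-\nabla c(y)/(\kappa\varrho(y))$ satisfies
$$c(y^+)\le c(y)-\frac{\|\nabla c(y)\|^2}{2\kappa\varrho(y)} .$$

The number $\kappa$ is known. A query at $y$ returns $c(y)$, $\nabla c(y)$ and, if $y\notin\Omega$, $\varrho(y)$.

No bound or continuity is imposed on $\varrho$. Let $B(y)$ be the ball (1.1) with modulus $\varrho(y)$. It contains $\Omega$ by (A).

**Example 3.2.** A $\varrho$-strongly convex function with $\kappa\varrho$-Lipschitz gradient satisfies (A) and (B) with a constant modulus. For an example with multiple outputs, let $p>2$, suppose that $\nu\|x\|\le\|T_jx\|\le\Lambda\|x\|$ with $\nu>0$, and put
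$$c(x)=\sum_{j=1}^r\|T_jx-w_j\|^p-1 .$$
Every point of $\Omega$ satisfies all the constraints $\|T_jx-w_j\|\le1$. By (1.3), condition (A) holds with $\varrho(y)=p\nu^2\sum_j\|T_jy-w_j\|^{p-2}$. On $\{c\le c(y)\}$, Hölder's inequality bounds the Hessian by $\kappa\varrho(y)$ with $\kappa=(p-1)r^{2/p}\Lambda^2/\nu^2$. This gives (B), although $\nabla c$ is not globally Lipschitz.

Both algorithms below stop as soon as a query finds a point of $\Omega$.

**Algorithm 1**

**Step 0.** Choose $\theta\in(0,1]$ and $x_0,v_0\in H$. Set $k=0$.

**Step 1.** Form the inertial point $y_k=(1-\theta)x_k+\theta v_k$.

**Step 2.** Put $v_{k+1}=P_{B(y_k)}v_k$. Let $x_{k+1}$ be whichever of $x_k$ and $y_k^+$ has the smaller value of $c$.

**Step 3.** Call the iteration a *descent* if $c(x_{k+1})\le(1-\theta)c(x_k)$. Increase $k$ and return to Step 1.

**Algorithm 2**

**Step 0.** Choose $u_0\in H$ and $R_0\ge d(u_0)$. Put $N=\lceil1024\kappa^{2/3}\rceil$ and $j=0$.

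**Step 1.** Put $R=2^{-j}R_0$ and $w_0=u_j$. For $0\le k<N$ compute
$$w_{k+1}=w_k-\frac R{\sqrt N}\,\frac{\nabla c(w_k)}{\|\nabla c(w_k)\|}.$$
Let $x_0$ minimize $c$ among $w_0,\dots,w_{N-1}$.

**Step 2.** Run $2N$ iterations of Algorithm 1 from $x_0$ and $v_0=u_j$, with $\theta=\kappa^{-1/3}$.

**Step 3.** If at least $N$ iterations were descents, put $u_{j+1}=x_{2N}$. Otherwise put $u_{j+1}=v_{2N}$. Increase $j$ and return to Step 1.

Since $\Omega\subseteq B(u_0)$, the choice $R_0=2\|\nabla c(u_0)\|/\varrho(u_0)$ is always admissible.

The usual analysis of acceleration adds the residual to a squared distance weighted by the modulus. The next lemma keeps the two quantities apart, so moduli at different points never have to be compared.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $z\in\Omega$. In Algorithm 1, $\|v_{k+1}-z\|\le\|v_k-z\|$. If iteration $k$ is not a descent, then*
$$\|v_{k+1}-z\|\le\Big(1+\frac1{\kappa\theta}\Big)^{-1/4}\|v_k-z\| .\tag{3.1}$$

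*Proof.* The first assertion holds because $z\in B(y_k)$. Write $g=\nabla c(y_k)$, $\varrho=\varrho(y_k)$ and $a(x)=c(y_k)+\langle g,x-y_k\rangle$. If the iteration is not a descent, then (B) and convexity give
$$c(y_k)-\frac{\|g\|^2}{2\kappa\varrho}>(1-\theta)c(x_k)\ge(1-\theta)a(x_k)=c(y_k)-\theta a(v_k).$$
Thus $a(v_k)>\|g\|^2/(2\kappa\theta\varrho)$. The ball $B(y_k)$ has centre $o=y_k-g/\varrho$ and radius $\rho\le\|g\|/\varrho$. Moreover,
$$\|v_k-o\|^2-\rho^2=\frac{2a(v_k)}\varrho+\|v_k-y_k\|^2>\frac{\|g\|^2}{\kappa\theta\varrho^2}\ge\frac{\rho^2}{\kappa\theta}.$$
Lemma 2.1 now gives (3.1). ∎

The second lemma limits the growth of $c$ near a long segment on which $c$ is small.

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $x\notin\Omega$, $d=d(x)$ and $m=(x+P_\Omega x)/2$. If $\|w-m\|\le\tau\le d/4$, then*
$$c(w)\le c(x)\exp\big(2+8\kappa\tau^2/d^2\big).$$

*Proof.* Consider a point $y$ with $t=\|y-m\|\le d/4$ and $c(y)\ge c(x)$. Put $g=\nabla c(y)$ and $\varrho=\varrho(y)$. Averaging (A) at $x$ and $P_\Omega x$ yields
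$$0\ge\langle g,m-y\rangle+\frac\varrho2\Big(t^2+\frac{d^2}4\Big).$$
Hence $\varrho\le8t\|g\|/d^2$.

If $\|g\|^2\le2\kappa\varrho c(y)$, it follows that $\|g\|\le16\kappa t\,c(y)/d^2$. Otherwise, (B) and convexity on $[y,y^+]$ show that $y-2c(y)g/\|g\|^2\in\Omega$. Since $d(y)\ge d/4$, this gives $\|g\|\le8c(y)/d$. In both cases,
$$\|\nabla\log c(y)\|\le\frac{16\kappa t}{d^2}+\frac8d .\tag{3.2}$$

We have $c(m)\le c(x)$. If $c(w)>c(x)$, integrate (3.2) along $[m,w]$, starting from the last point at which $c\le c(x)$. The integral is at most $8\kappa\tau^2/d^2+2$. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold. Run Algorithm 1 with $x_0=v_0\notin\Omega$ and $\theta=\kappa^{-1/2}$. Let $z\in\Omega$, and suppose that $c\le K$ on the closed ball with centre $z$ and radius $\|x_0-z\|$. Unless the algorithm has stopped,*
$$\min\{c(x_{2k}),c(v_{2k})\}\le K\,2^{-k/(4\sqrt\kappa)} .$$

*Proof.* If at least $k$ iterations are descents, then $c(x_{2k})\le Ke^{-k/\sqrt\kappa}$. Otherwise use (3.1) and the inequality $(1+1/b)^b\ge2$ for $b\ge1$. They give $\|v_{2k}-z\|\le t\|x_0-z\|$ with $t=2^{-k/(4\sqrt\kappa)}$. By convexity, $c(v_{2k})\le tK+(1-t)c(z)\le tK$. ∎

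**Theorem 3.6.** *Let Assumption 3.1 hold. Then Algorithm 2 either stops at a point of $\Omega$, or $\{u_j\}$ converges strongly to some $x^*\in\Omega$ with*
$$d(u_j)\le2^{-j}R_0,\qquad\|u_j-x^*\|\le5\cdot2^{-j}R_0 .$$
*For $0<\varepsilon\le1/2$, it finds a point within $\varepsilon R_0$ of $\Omega$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ queries.*

*Proof.* Assume that $d(u_j)\le R$ and that the current pass does not stop. Put $z=P_\Omega u_j$, $h=R/\sqrt N$ and $g_k=\nabla c(w_k)/\|\nabla c(w_k)\|$.

We first bound the iterates. Convexity gives $\langle g_k,w_k-z\rangle\ge0$, so $\|w_k-z\|^2\le R^2+kh^2\le2R^2$. If $y,y^+\notin\Omega$, then (B) gives
$$\frac{\|\nabla c(y)\|^2}{2\kappa\varrho(y)}<c(y)\le\langle\nabla c(y),y-z\rangle ,$$
and therefore $\|y^+-z\|\le\|y-z\|$. By induction and Lemma 3.3, all $x_k,y_k,v_k$ lie within $\sqrt2R$ of $z$. In particular,
$$\|u_{j+1}-u_j\|\le(1+\sqrt2)R.\tag{3.3}$$

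Next we show that $d(u_{j+1})\le R/2$. If fewer than $N$ iterations are descents, then (3.1) gives
$$d(v_{2N})\le2^{-N/(4\kappa^{2/3})}R\le R/2 .$$

Otherwise $x=x_{2N}$ satisfies
$$0<c(x)\le e^{-\theta N}c(x_0)\le e^{-1024\kappa^{1/3}}c(x_0).\tag{3.4}$$
Suppose that $d=d(x)>R/2$, and let $m=(x+P_\Omega x)/2$. Since $P_\Omega$ is nonexpansive, $\|m-z\|\le\sqrt2R$. Thus $\|w_0-m\|^2\le6R^2$. Expanding $\|w_{k+1}-m\|^2$ and summing, as in the classical analysis of normalized steps [12, Section 3.2], we get
$$2h\sum_{k<N}\langle g_k,w_k-m\rangle\le6R^2+Nh^2=7Nh^2 .$$
So some $k<N$ satisfies $\langle g_k,w_k-m\rangle\le\tau:=4h$. For this $k$, convexity gives
$$c(x_0)\le c(w_k)\le c(m+\tau g_k).$$
Now $\tau/d\le8/\sqrt N\le1/4$. Lemma 3.4 therefore yields
$$c(x_0)\le c(x)\exp(2+512\kappa/N)\le c(x)\exp\big(2+\kappa^{1/3}/2\big),$$
which contradicts (3.4).

Hence $d(u_j)\le2^{-j}R_0$ for all $j$. Summing (3.3) proves strong convergence and the second estimate. Each pass uses at most $5N$ queries. ∎

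## 4. Optimality of the Proposed Algorithm

**Theorem 4.1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\dim H=\infty$, $\kappa\ge\kappa_0$ and $k\ge1$. For every method with $k$ queries, there are a strongly convex $C^\infty$ function $c$ and moduli $\varrho$ satisfying Assumption 3.1 and (1.4), with $\min c=0$, $\Omega=\{x^*\}$ and $\|x^*\|\le1$, such that*
$$\|x_{k+1}-x^*\|\ge\tfrac14\exp\big(-Ck/\kappa^{2/3}\big)$$
*with probability at least $0.99$.*

Together with Theorem 3.6, this determines the complexity.

**Corollary 4.2.** *Let $\dim H=\infty$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/8$. Under Assumption 3.1, given $u_0$ and $R_0\ge d(u_0)$, the worst-case number of queries needed to come within $\varepsilon R_0$ of $\Omega$ is $\Theta(\kappa^{2/3}\log(1/\varepsilon))$. This holds for deterministic methods and for methods that succeed with probability at least $1/2$.*

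Each building block is a locally smoothed maximum of staggered coordinates, as in Guzmán and Nemirovski [6]. Exponentially decaying pieces also appear in the lower bound of [9]. Here the blocks are nested at geometrically decreasing levels. Each block hides all later ones until it has been solved, and the nesting preserves the ratio of curvatures.

We describe the nesting first, since Section 5 also uses it. Fix integers $n,M\ge2$ and an orthonormal system $e_1,\dots,e_{Mn}$. Put
$$I_m=\{(m-1)n+1,\dots,mn\},\qquad\omega_{(m-1)n+l}=100(2-l/n)\quad(1\le l\le n).$$
Thus $100\le\omega_i<200$, and the weights decrease by $100/n$ at each step within a block.

For $0<\eta\le1/2$, let $\sigma(t)=\mathbb E(t+\eta\xi_1)_+$. This function is smooth and convex, and equals $t_+$ for $|t|\ge\eta$. It satisfies $t_+\le\sigma\le t_++\eta$, $0\le\sigma'\le1$ and $\sigma''\le C/\eta$.

Let $\gamma=1/50$. Take smooth convex functions $G_1,\dots,G_M$ and $F_{M+1}\ge0$ on $H$, and a smooth convex $h\ge0$ on $\mathbb R$ with $0\le h'\le1$. Define
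$$D_m=G_m-\gamma F_{m+1},\qquad F_m=h(G_m)+\gamma F_{m+1}+\sigma(D_m).\tag{4.1}$$
The right side is a convex, coordinatewise nondecreasing function of $(G_m,F_{m+1})$. Hence $F_m$ is convex, and
$$F_m\ge\gamma F_{m+1}\ge0,\qquad F_m=h(G_m)+G_m\ \text{ wherever }D_m\ge\eta .\tag{4.2}$$
Put $\alpha_m=h'(G_m)+\sigma'(D_m)\in[0,2]$ and $\beta_m=1-\sigma'(D_m)\in[0,1]$. Then
$$\nabla F_m=\alpha_m\nabla G_m+\gamma\beta_m\nabla F_{m+1},\tag{4.3}$$
$$\nabla^2F_m=\alpha_m\nabla^2G_m+\gamma\beta_m\nabla^2F_{m+1}+h''(G_m)\,\nabla G_m\otimes\nabla G_m+\sigma''(D_m)\,\nabla D_m\otimes\nabla D_m .\tag{4.4}$$

*Proof of Theorem 4.1.* Let $n$ be the largest integer with $C_0n^3\le\kappa$, where the absolute constant $C_0$ is fixed in Step 3. Take $\kappa_0=8C_0$, so that $n\ge2$. Put
$$M=\lceil k/n\rceil+n,\qquad\eta=1/n,\qquad q=\sqrt{1-\eta},\qquad R_m=q^{m-1},$$
$$z_m=\sum_{j<m}\frac{R_j}n\sum_{i\in I_j}e_i,\qquad x^*=z_{M+1}.$$
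Then $q^{-2}\le2$, and $\|z_j-z_m\|^2=R_m^2-R_j^2$ for $j\ge m$. In particular, $\|x^*\|\le1$. Define
$$X_m(x)=\frac{\|x-z_m\|^2}{R_m^2},\qquad Y_m(x)=\frac n{R_m}\max_{i\le mn}\omega_i|\langle x-x^*,e_i\rangle| ,$$
with the convention $Y_{M+1}=0$, and write $W_m=X_m+Y_m$.

For $m\le M$, apply Lemma 2.2 to $Y_m$ in the coordinates $\langle x,e_i\rangle$, with $\ell=200n/R_m$ and $\rho=\eta/\ell$. Call the result $S_m$, and put $G_m=X_m+S_m-20$. Then
$$W_m-20\le G_m\le W_m-20+\eta,\qquad\|\nabla G_m\|\le\frac{2\sqrt{X_m}+200n}{R_m},\tag{4.5}$$
$$2R_m^{-2}I\preceq\nabla^2G_m\preceq Cn^3R_m^{-2}I.\tag{4.6}$$

Use (4.1) with $h=\sigma$ and $F_{M+1}=X_{M+1}$, and set $c=F_1$. Every $G_m(x^*)$ is less than $-\eta$, so $c(x^*)=0$. By (4.2), $c\ge\gamma^MX_{M+1}$. Thus $\min c=0$ and $\Omega=\{x^*\}$.

**Step 1: upper curvature.** Put
$$Z_m(x)=\frac n{R_m}\max_{i>mn}|\langle x-x^*,e_i\rangle|\le n\big(\sqrt{X_m(x)}+1\big),$$
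where an empty maximum is zero. For $1\le j\le M+1-m$,
$$\sqrt{X_{m+j}}\le q^{-j}\big(\sqrt{X_m}+1\big),\qquad Y_{m+j}\le q^{-j}(Y_m+200Z_m).\tag{4.7}$$
Consequently $W_{m+j}\le2^j(2W_m+2+200Z_m)$.

Also $\sigma(D_m)\le\sigma(G_m)\le W_m$, so $F_m\le2W_m+\gamma F_{m+1}$. Since $\sum_{j\ge1}(2\gamma)^j=1/24$, we obtain $\gamma F_{m+1}\le(W_m+1+100Z_m)/6$. Hence
$$D_m\ge(5W_m-100Z_m-121)/6.\tag{4.8}$$
In the same way, (4.3), (4.5) and (4.7) give
$$\|\nabla F_m\|+\|\nabla D_m\|\le C\big(\sqrt{X_m}+n\big)/R_m .\tag{4.9}$$

Both rank-one terms in (4.4) vanish unless $D_m\le\eta$. In that case (4.8) forces $X_m\le Cn^2$, so their norms are at most $Cn^3R_m^{-2}$. By (4.6), $\|\nabla^2F_m\|\le Cn^3R_m^{-2}+\gamma\|\nabla^2F_{m+1}\|$. Since $\gamma q^{-2}\le1/25$, there is an absolute constant $C_1$ with
$$\|\nabla^2F_m\|\le C_1n^3R_m^{-2}\quad\text{on }H\qquad(m\le M+1).\tag{4.10}$$

**Step 2: condition (A).** We claim that, for $m<M$,
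$$G_m(x)>-2\eta\quad\Longrightarrow\quad G_{m+1}(x)\ge\eta .\tag{4.11}$$
Indeed,
$$\|x-z_m\|^2=\|x-z_{m+1}\|^2+\frac{2R_m}n\sum_{i\in I_m}\langle x-x^*,e_i\rangle+\eta R_m^2 .$$
This gives $q^2X_{m+1}\ge X_m-\eta Y_m/50-\eta$. Moreover, $q^2Y_{m+1}\ge qY_m$ and $q\ge1-0.6\eta$. The hypothesis of (4.11) implies $W_m\ge20-3\eta$. Therefore
$$q^2W_{m+1}\ge(1-0.7\eta)W_m-\eta\ge20-18\eta\ge q^2(20+\eta),$$
which proves the claim.

Fix $y$, and define
$$\lambda_{M+1}=2R_{M+1}^{-2},\qquad\lambda_m=2\alpha_m(y)R_m^{-2}+\gamma\beta_m(y)\lambda_{m+1}.$$
The gradient inequality for the outer function in (4.1) reads
$$F_m(x)-F_m(y)\ge\alpha_m(y)\big(G_m(x)-G_m(y)\big)+\gamma\beta_m(y)\big(F_{m+1}(x)-F_{m+1}(y)\big).$$
By downward induction,
$$F_m(x)\ge F_m(y)+\langle\nabla F_m(y),x-y\rangle+\frac{\lambda_m}2\|x-y\|^2\qquad(x\in H).\tag{4.12}$$

Let $m=m(y)$ be the first index with $G_m(y)>-2\eta$, or $M+1$ if there is none. Define
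$$\varrho(y)=2\gamma^mR_m^{-2}.$$
If $m<M$, then (4.11) gives $\alpha_{m+1}(y)\ge1$. Thus $\lambda_{m+1}\ge2R_m^{-2}$ whenever $m\le M$. Since $\alpha_m+\beta_m\ge1$, we get $\lambda_m\ge2\gamma R_m^{-2}$. This inequality also holds for $m=M+1$.

We have $c\ge\gamma^{m-1}F_m$ everywhere. Equality holds on
$$U=\{x:G_j(x)\le-\eta\text{ for all }j<m\},$$
which is a neighbourhood of $y$. Hence (4.12) proves (A) for every $x\in H$. As $\varrho$ takes finitely many positive values, $c$ is strongly convex.

**Step 3: conditions (B) and (1.4).** If $C_0\ge25C_1$, then (4.10) bounds the Hessian of $\gamma^{m-1}F_m$ by $\kappa\varrho(y)$ on all of $H$. Together with Step 2, this proves (1.4). It also proves (B) once we know that $y^+\in U$.

This is trivial for $m=1$. For $m>1$ we have $X_j(y)\le20$ for all $j<m$, and so $X_m(y)\le60$ by (4.7). By (4.9), or directly if $m=M+1$,
$$\|y^+-y\|=\frac{R_m^2\|\nabla F_m(y)\|}{2\gamma\kappa}\le\frac{CnR_m}\kappa .$$
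For large $C_0$ this is at most $R_m$. Then $X_j\le30$ and $\|\nabla G_j\|\le Cn/R_j$ on $[y,y^+]$ for every $j<m$. Consequently,
$$G_j(y^+)\le-2\eta+Cn^2/\kappa\le-\eta ,$$
provided $C_0$ is large enough. This fixes $C_0$.

**Step 4: the chain property.** Let $\delta=R_M/(400n^2)$. Suppose that $x$ satisfies (2.1) with $j\in I_m$, and consider any point within $\delta$ of $x$.

For $j\le i\le mn$, the $i$th term of $Y_m$ is within $\eta$ of $\omega_i$. Smoothing perturbs it by at most another $\eta$. Since $\omega_j-\omega_i\ge100\eta$ for $j<i\le mn$, the terms with $i>j$ can be deleted without changing $S_m$. Also $W_m\ge99$ and $Z_m\le2$, so (4.8) gives $D_m>\eta$.

By (4.2), $c$ is determined on this neighbourhood by $G_1,\dots,G_m$, which now involve only $e_1,\dots,e_j$. The same is true of $\varrho(x)$, because $G_m(x)>0$. The family is therefore a $\delta$-chain.

**Step 5: the error.** Apply Lemma 2.4, and put $m=\lceil k/n\rceil+1$. With probability at least $0.99$, every coordinate of the output in the blocks $I_m,\dots,I_M$ has absolute value at most $\delta$. Then
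$$\|x_{k+1}-x^*\|^2\ge\sum_{j=m}^M\frac{R_j^2}{4n}=\frac{R_m^2}4\big(1-(1-\eta)^n\big)\ge\frac{R_m^2}8\ge\frac1{16}\,4^{-k/n^2}.$$
Since $n^2\ge\kappa^{2/3}/C$, the proof is complete. ∎

## 5. Application to Functions with Pointwise Bounded Condition Number

Condition (A) extends the curvature at a point to a whole sublevel set. The next result shows that Theorem 3.6 becomes false if Assumption 3.1 is replaced by its infinitesimal form (1.4).

**Theorem 5.1.** *There are absolute constants $\kappa_1,b>0$ with the following property. Let $\dim H=\infty$, $\kappa\ge\kappa_1$ and $k\le b\kappa^{3/4}$. For every method with $k$ queries, there is a $C^\infty$ function $c$ satisfying (1.4), with minimum value $0$ and unique minimizer $x^*\ne0$, such that*
$$\|x_{k+1}-x^*\|>\tfrac12\|x^*\|$$
*with probability at least $0.99$.*

The blocks can now be longer. We give each block extra curvature in a thin layer around the points that the method can reach, and smooth its maximum more strongly outside that layer.

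*Proof.* For an integer $p\ge2$, put
$$M=p,\quad n=p^2,\quad a=p^{-3/2},\quad\eta=1/p,\quad\delta=\frac a{400n},\quad z_m=a\sum_{i\le(m-1)n}e_i .$$
Choose three smooth functions:

- $\zeta$ is even and vanishes on $[-2\delta,2\delta]$, with $0\le\zeta''\le2$ and $\zeta''=2$ outside $[-3\delta,3\delta]$. Thus $(|t|-3\delta)_+^2\le\zeta(t)\le t^2$ and $\zeta'^2\le4\zeta$.
- $\tau$ is a fixed convex function with $\tau=1$ on $[0,1]$ and $\tau'=1$ on $[2,\infty)$. Thus $(1+t)/3\le\tau(t)\le1+t$ for $t\ge0$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

Define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(u)=2(p-1)\Big(1-\frac1{\tau(p^2u^2)}\Big)\chi(u).$$
It vanishes on $[0,1/p]$ and satisfies $0\le\psi'\le4p$ and $\psi(u)\le pu^2$. Put
$$s_m(x)=\sum_{i>mn}\zeta(\langle x,e_i\rangle),\qquad u_m=\sqrt{s_m},\qquad t_m=p^{-2}\tau(p^2s_m),$$
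$$X_m(x)=p\|x-z_m\|^2-\psi(u_m(x))\ge0,\qquad Y_m(x)=\max_{i\in I_m}\omega_i\big|1-\langle x,e_i\rangle/a\big| .$$

With $\ell=200/a$, let $S_m$ be the smoothing of $Y_m$ from Lemma 2.2, using the variable radius $\rho=t_m(x)/\ell$. It is convex because $t_m$ is convex and $Y_m^\rho$ is jointly convex and nondecreasing in $\rho$. Also $Y_m\le S_m\le Y_m+t_m$. Apply (4.1) with
$$G_m=X_m+S_m-20,\qquad F_{M+1}=0,\qquad h(t)=\eta\log(1+e^{t/\eta}).$$
All these functions are $C^\infty$. Since $h(t)$ and $\sigma(t)$ are at most $t_++1$,
$$\gamma F_{m+1}\le2\sum_{l=1}^{M-m}\gamma^l\big((G_{m+l})_++1\big).\tag{5.1}$$

**Step 1: curvature of one block.** Put $\mu_m=2+1/(pt_m)\le2p$. Where $u=u_m>0$, we have $\|\nabla u\|\le1$, $0\preceq\nabla^2s_m\preceq2I$ and
$$\nabla^2(\psi\circ u)=\frac{\psi'(u)}{2u}\nabla^2s_m+\Big(\psi''(u)-\frac{\psi'(u)}u\Big)\nabla u\otimes\nabla u .$$
Since $\tau$ is nondecreasing, both $\psi''(u)$ and $\psi'(u)/u$ lie in $[0,2p-\mu_m]$. Hence $\mu_mI\preceq\nabla^2X_m\preceq4pI$. This also holds where $u_m=0$.

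The definition of $t_m$ gives $\|\nabla t_m\|^2\le4s_m\le12t_m$ and $\|\nabla^2t_m\|\le C$. A positive semidefinite block matrix with two diagonal blocks is bounded by twice its block diagonal part. Lemma 2.2 and the chain rule therefore give
$$\|\nabla^2S_m\|\le C\Big(\frac{\ell^2}{t_m}+\frac{n\|\nabla t_m\|^2}{t_m}+1\Big)\le C\Big(\frac{p^3}{t_m}+p^2\Big).$$
Consequently,
$$\mu_mI\preceq\nabla^2G_m\preceq Cp^4\mu_mI.\tag{5.2}$$

**Step 2: condition (1.4).** With $E=Cp^{3/2}(\|x\|+1)$, the definitions give, for every $m$,
$$p\|x\|^2-E\le G_m\le2p\|x\|^2+E,\qquad\|\nabla G_m\|\le C\big(p\|x\|+p^{3/2}\big).\tag{5.3}$$
In particular, $\|\nabla G_m\|^2\le C(p(G_m)_++p^3)$. We also have $h''=ph'(1-h')$ and $(1-h'(t))t_+\le1$. The first rank-one term in (4.4) thus has norm at most $Cp^4h'(G_m)$.

The second vanishes unless $|D_m|\le\eta$. By (5.1) and (5.3), $D_m\ge p\|x\|^2/2-CE$, so in this case $\|x\|\le C\sqrt p$. Then $\|\nabla D_m\|\le Cp^{3/2}$ by (4.3) and (5.3). Furthermore, $G_m\ge D_m\ge-\eta$, which gives $h'(G_m)\ge1/4$. The second term therefore also has norm at most $Cp^4h'(G_m)$.

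Since $h'(G_m)\le\alpha_m$ and $\mu_m\ge2$, (4.4) and (5.2) show that
$$\alpha_m\mu_mI\preceq\nabla^2F_m-\gamma\beta_m\nabla^2F_{m+1}\preceq C_2p^4\alpha_m\mu_mI$$
for an absolute constant $C_2$. Put $\lambda_{M+1}=0$ and $\lambda_m=\alpha_m\mu_m+\gamma\beta_m\lambda_{m+1}>0$. By downward induction,
$$\lambda_mI\preceq\nabla^2F_m\preceq C_2p^4\lambda_mI .$$
Take $\kappa_1=16C_2$, and let $p$ be the largest integer with $C_2p^4\le\kappa$.

The function $F_1$ is strictly convex and coercive, so it has a unique minimizer $x^*$. Its minimum value does not depend on the orthonormal system. Put $c=F_1-\min F_1$.

**Step 3: the minimizer.** At $z=z_{M+1}$ we have $u_m\le1$ and $Y_m=0$. For $u\in[0,1]$,
$$\big(pu^2-\psi(u)\big)''\le2+\frac{6p}{1+p^2u^2},$$
so $pu^2-\psi(u)\le1+3\pi<11$. Using $a^2-\zeta(a)\le6a\delta$, we obtain
$$X_m(z)\le pna^2+6p^4a\delta+11\le13 .$$
Also $S_m(z)\le2$. Hence $G_m(z)\le-5$ for every $m$, and $F_1(z)\le e^{-5p}<\gamma^p$.

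On the other hand, $F_1\ge\gamma^{m-1}G_m$ everywhere. Thus $G_m(x^*)\le1$, and so $Y_m(x^*)\le21$, for every $m$. This means that
$$0.79a\le\langle x^*,e_i\rangle\le1.21a\qquad(1\le i\le p^3).\tag{5.4}$$
Reflection in the span of the $e_i$ preserves $F_1$, so $x^*$ lies in that span. Therefore $0<\|x^*\|\le1.21$.

**Step 4: the chain property and the error.** Suppose that $x$ satisfies (2.1) with $j\in I_m$, and consider any point within $\delta$ of $x$. All terms with $i\ge j$ vanish from the sums $s_1,\dots,s_M$. In particular, $s_l=0$ and $t_l=1/n$ for $l\ge m$. As in Step 4 of Theorem 4.1, the terms with $i>j$ can be deleted from $Y_m$ without changing $S_m$.

Moreover, $G_m\ge X_m+79$. For $l\ge1$ we have $X_{m+l}\le2X_m+2l$ and $S_{m+l}\le201$. By (5.1), $\gamma F_{m+1}\le X_m+8$, so $D_m>\eta$. By (4.2), $c$ is determined near $x$ by $e_1,\dots,e_j$. The family is a $\delta$-chain.

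Choose $b$ so that $b\kappa^{3/4}\le p^3/4$. By Lemma 2.4, with probability at least $0.99$, at least $3p^3/4$ coordinates of the output have absolute value at most $\delta\le0.01a$. By (5.4),
$$\|x_{k+1}-x^*\|\ge0.78\cdot\frac{\sqrt3}2>\frac{1.21}2\ge\frac{\|x^*\|}2 .$$
This completes the proof. ∎

**Remark 5.2.** For a $C^2$ function satisfying (1.4) with minimizer $x^*$, we have $\nabla c(x)=A(x-x^*)$, where the averaged Hessian $A$ has condition number at most $\kappa$. Hence
$$\langle\nabla c(x),x-x^*\rangle\ge\kappa^{-1/2}\|\nabla c(x)\|\,\|x-x^*\| .$$
If $\kappa\ge2$ and $\|x-x^*\|\le R$, a gradient step of length $R/\sqrt\kappa$ therefore ends within $R\sqrt{1-1/\kappa}$ of $x^*$. The exponent of $\kappa$ needed to halve a known distance bound under (1.4) thus lies between $3/4$ and $1$. Its exact value remains open.
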